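\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}

\title{Identifiable Best Fits and the Curse of Dimensionality:\\ A Sharp Threshold for Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Sudijono proposed that non-identifiability separates neural networks from classical parametric models. We prove a quantitative form of this proposal for population least squares, taking identifiability to mean that the best-fitting function is unique. Our models have $d$ parameters, a locally Lipschitz parametrization and a boundedly compact image in $L^2$; no differentiability is assumed. Firstly, a model that weakly learns every signal in an $N$-dimensional space has arbitrarily weak signals with at least $(N+1)/(d+1)$ distinct best fits. Secondly, we extend Barron's lower bound from linear models to identifiable ones. Suppose that a model contains the zero function, has unique best fits in an exponentially thin neighborhood of the periodic Barron class in dimension $p$, and approximates the class within $1/(2p+2)$. Then it has exponentially many parameters, whereas a neural network needs $O(p^3)$. Thirdly, without the assumption on the zero function there is a sharp threshold. Accuracy $\e$, with unique best fits up to distance $r$ from the class, costs $O(\e^{-2})$ parameters if $r/\e$ is a constant below one. If $r>\e$, it costs at least a constant fraction of the number of terms in a Fourier truncation of accuracy $2\e$.
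\end{abstract}

\section{Introduction}

Let $X\in\R^p$ be a random vector and $Y$ a square-integrable response, with regression function $g=\E[Y|X]$. At the population level, least squares over a parametric model returns the members of the model nearest to $g$ in $L^2$. We call $g$ the \emph{target} and these members its \emph{best fits}.

Chatterjee and Sudijono \cite{CS} showed that neural networks are weak learners: under mild conditions they beat the constant prediction whenever $g$ is not constant. They also showed that a smooth model with an identifiable parameter and invertible Fisher information fails to do so for some target. They concluded that a lack of identifiability may be what sets networks apart. This raises two questions. How much non-identifiability does weak learning require? And is non-identifiability needed for the property that networks are best known for, approximation without the curse of dimensionality \cite{Barron}?

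If identifiability refers to the parameter, the answer to the second question is no. Take a smooth model with a compact parameter set, and suppose $L^2$ is infinite-dimensional. Project the model onto a finite-dimensional subspace that nearly contains it, and add $\delta\sum_i\theta_i\psi_i$, where the $\psi_i$ are orthonormal and orthogonal to that subspace. The new model has the same number of parameters and is as close to the old one as we like. Yet its parametrization has a Lipschitz inverse, and its Fisher information is at least $\delta^2I$.

We therefore use the notion from the theory of misspecified models \cite{White}: a model is identifiable at a target if that target has only one best fit. We count functions, so permuting or rescaling neurons creates no ambiguity. With this notion we answer both questions, for all Lipschitz parametric models as defined in Section \ref{sec:setup}.

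Firstly, weak learning of $N$ directions with $d$ parameters forces at least $(N+1)/(d+1)$ tied best fits (Theorem \ref{thm:count}). Secondly, a model that contains the zero function and is identifiable near a class of targets is blind, throughout that region, to all signals orthogonal to $d$ fixed features. It therefore obeys lower bounds of the kind known for linear models (Theorem \ref{thm:linear}). Thirdly, for models that need not contain zero, these bounds take effect exactly when the radius of identifiability exceeds the approximation error. Below that radius, identifiability costs only a polynomial in the metric entropy of the class (Theorem \ref{thm:below}).

To illustrate, let $X$ be uniform on $[0,1]^p$. The functions $e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, $k\in\Z^p$, form an orthonormal basis of $L^2$. The periodic Barron class is
\begin{equation}\label{eq:barron}
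\B_p=\Bigl\{\sum_k c_ke_k:\ \sum_k(1+|k|_1)\,|c_k|\le1\Bigr\}.
\end{equation}

\begin{proposition}[Neural networks vs.\ identifiable models]\label{prop:intro}
Let $p\ge8$ and $\e=1/(2p+2)$. Call a model accurate if it comes within $\e$ of every member of $\B_p$.
\begin{enumerate}
\item There is an accurate sigmoid network model with bounded weights and $d=O(p^3)$ parameters. Every ball around $0$ contains a target for which it has at least $2^{p-1}/(d+1)$ best fits.
\item An accurate model that contains $0$, and has a unique best fit for every target within $2^{-p/4}$ of $\B_p$, has at least $2^{p/2}$ parameters.
\item There is an accurate model with $O(p^2)$ parameters whose best fits are unique for all targets within $0.99\,\e$ of $\B_p$. If $0.99$ is replaced by $1.01$, at least $2^{p-4}$ parameters are necessary.
\end{enumerate}
\end{proposition}

\section{Results}

\subsection{Setup}\label{sec:setup}

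Fix the law of $X$, and let $H$ be the real Hilbert space of square-integrable functions of $X$. A \emph{$d$-parameter model} is a set
\[
M=\{f_\theta:\theta\in\Theta\}\subset H,\qquad \emptyset\ne\Theta\subset\R^d,
\]
such that $\theta\mapsto f_\theta$ is locally Lipschitz and $M$ meets every closed ball in a compact set. The Lipschitz constants are arbitrary, and $\Theta$ need not be connected. Linear models qualify. So do all feedforward networks with Lipschitz activations and weights in a box $[-T,T]^d$, provided $\E|X|^2<\infty$. We call $M$ \emph{star-shaped} if $tM\subset M$ for $0\le t\le1$. This holds for such networks when the output layer is linear.

Let $P(g)$ be the set of points of $M$ nearest to $g\in H$. We use three elementary facts. The set $P(g)$ is nonempty and compact. Any neighborhood of $P(g)$ contains $P(g')$ for all $g'$ close enough to $g$. For each $f\in M$, the set $\{g:f\in P(g)\}$ is closed and convex and contains $f$.

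The model is \emph{identifiable} on $U\subset H$ if $P(g)$ is a single point for each $g\in U$. A best fit $f\in P(g)$ is \emph{locally identifiable} if, for some closed ball $D$ centered at $f$, all targets close enough to $g$ have exactly one nearest point in $M\cap D$. If $M$ is identifiable on a neighborhood of $g$, then the best fit of $g$ is locally identifiable. Local identifiability also holds when $M$ is an embedded $C^2$ manifold near $f$ and the risk has a positive definite Hessian at $f$.

A signal $v\in H$ is \emph{invisible} at $f_0\in M$ if $f_0\in P(f_0+v)$. When $f_0$ is constant and $v$ has mean zero, this is the failure of weak learning studied in \cite{CS}.

For a class $K\subset H$, put
\[
\err(K,M)=\sup_{g\in K}\dist(g,M),\qquad K^\eta=\{g:\dist(g,K)<\eta\}.
\]
A nonempty class is \emph{balanced} if $tK\subset K$ for $|t|\le1$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $C$ denotes an absolute constant.

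\subsection{Weak Learning Forces Many Best Fits}

\begin{theorem}\label{thm:count}
Let $M$ be a $d$-parameter model, $f_0\in M$, and $E\subset H$ a subspace of dimension $N\ge1$. Suppose that there is no nonzero $v\in E$ for which both $v$ and $-v$ are invisible at $f_0$. Then for every $r>0$ there is $g\in E$ with $\norm g<r$ such that $f_0+g$ has at least
\[
\frac{N+1}{d+1}
\]
best fits whose projections onto $E$ are affinely independent.
\end{theorem}

The bound cannot be improved much. The union of the unit balls of $m$ mutually orthogonal $d$-dimensional subspaces satisfies the hypothesis at $0$ with $N=md$, and no target has more than $m$ best fits. This matches the theorem exactly when $m\le d+1$, and up to a factor $1+1/d$ in general.

The idea of the proof is that the variance explained by the model is a convex function of the target. Its subgradients are averages of best fits. Weak learning forces them to fill an open subset of $E$, while averages of $m$ members of $M$ have only $m(d+1)-1$ degrees of freedom.

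\begin{corollary}\label{cor:blind}
Let $M$ be a $d$-parameter model.
\begin{enumerate}
\item[(a)] Suppose that every target in some ball around $f_0\in M$ has at most $m$ best fits. Then there are $c>0$ and a subspace $V$ with $\dim V\le m(d+1)-1$ such that every $v\perp V$ with $\norm v<c$ is invisible at $f_0$.
\item[(b)] If moreover $f_0=0$ and $M$ is star-shaped, then $M\subset V$.
\item[(c)] If every target in $H$ has at most $m$ best fits, then $M$ lies in an affine subspace of dimension at most $m(d+1)-1$.
\item[(d)] Let $M$ be star-shaped and $r>0$. Let $W$ be the closed span of the differences $f-f'$, where $f,f'$ are best fits of a common target of norm less than $r$. Then $W$ has codimension at most $d$ in the closed span of $M$.
\end{enumerate}
\end{corollary}

The hypotheses of the converse theorem in \cite{CS} confine the best-fitting parameters, for targets near $f_{\theta_0}$, to a small ball on which the risk is strictly convex. So that theorem follows from the case $m=1$ of (a). Part (c) is attained by $m$ simplices of dimension $d$ in general position. Part (d) says that, apart from $d$ directions, everything a star-shaped model can learn is spanned by the ambiguities in its own best fits.

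\subsection{Identifiable Models Obey Linear Lower Bounds}

Corollary \ref{cor:blind}(a) gives no control over the radius $c$, so it says nothing about targets of a fixed size. Our main theorem removes this restriction.

\begin{theorem}\label{thm:linear}
Let $K$ be a balanced class, let $\e,\eta>0$, and let $M$ be a $d$-parameter model with $\err(K,M)\le\e$. Suppose that $M$ is identifiable on $K^\eta$ and on some neighborhood of $f_0$, the best fit of the target $0$. (The second condition is automatic if $0\in M$ or if $\eta>\e$.) Then there is a subspace $V$ with $\dim V\le d$ such that
\begin{equation}\label{eq:flat}
P(g)=\{f_0\}\qquad\text{for all }g\in K^\eta\cap V^\perp.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $K$ lies in the unit ball and $\eta\le1$, then the linear model $V$ satisfies $\err(K,V)\le3\sqrt{\e/\eta}$.
\item[(b)] If $K$ contains $N$ orthogonal functions of norm $a>\e$, then
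\[
d\ \ge\ N\,\min\Bigl\{\frac{(a-\e)^2}{4a^2},\ \frac{\eta^2}{a^2}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Part (a) applies to every balanced class in the unit ball: with a fixed radius of identifiability, a nonlinear model can at best square the error of a linear model with as many parameters. Part (b) loses no square root, and remains exponential when $N$ is exponentially large and $\eta/a=N^{-1/4}$.

The key step is to transport invisibility from a member of the model to a distant target.

\begin{lemma}\label{lem:step}
Suppose that $P(g)$ is finite and that all its members are locally identifiable. Let $v$ be orthogonal to $f-f'$ for all $f,f'\in P(g)$. Suppose that for each $f\in P(g)$, the signal $sv$ is invisible at $f$ for some $s>0$. Then $P(g)\subset P(g+tv)$ for all sufficiently small $t>0$.
\end{lemma}

The same lemma shows that, among locally identifiable models, allowing a few ties does not help.

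\begin{theorem}\label{thm:ties}
Let $K$ be balanced and convex, and suppose that it contains $N$ orthogonal functions of norm $a$. Let $\e>0$, and let $M$ be a $d$-parameter model with $\err(K,M)\le\e$. Suppose that every target in $K^{2\e}$ has at most $m$ best fits, all locally identifiable. Then
\[
m>\frac{a^2}{4\e^2}\qquad\text{or}\qquad d+1\ge2N\Bigl(\frac{\e}{a}\Bigr)^6.
\]
\end{theorem}

\subsection{A Converse to Theorem \ref{thm:linear}}

Theorem \ref{thm:linear} applies to every model once the radius of identifiability exceeds the error. Just below that radius the situation is entirely different.

\begin{theorem}\label{thm:below}
Let $0<r<\e\le1$ and $\mu=(\e-r)/4$.
\begin{enumerate}
\item[(a)] Let $H$ be infinite-dimensional. Let $K$ be a subset of the unit ball that is covered by at most $e^n$ balls of radius $\mu$ with centers in $K$, where $n\ge1$. Then there is a model with at most $Cn^3\e^2/\mu^4$ parameters that has error at most $\e$ on $K$ and is identifiable on $K^r$.
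\item[(b)] For $K=\B_p$, the same can be achieved with at most $C\e^2/\mu^4$ parameters, whatever the value of $p$.
\end{enumerate}
\end{theorem}

In both parts the model is a union of low-dimensional faces of a convex polyhedron, and one parameter is a discrete label for the face. The polyhedron is displaced from the class by slightly more than $r$, so that the targets in $K^r$ see only those faces. The displacement acts as a penalty, as in the lasso \cite{Tib} or in $Q$-aggregation \cite{DRZ}.

\subsection{Examples}

For $a>0$, let $N_p(a)$ be the number of $k\in\Z^p$ with $1+|k|_1\le1/a$. The span of the corresponding $e_k$ has error at most $a$ on $\B_p$. For integers $L\ge0$ we have $N_p(1/(L+1))\ge\binom{p+L}{L}$.

\begin{corollary}[Barron class]\label{cor:barron}
Let $M$ be a $d$-parameter model with $\err(\B_p,M)\le\e$.
\begin{enumerate}
\item[(a)] If $0\in M$ and $M$ is identifiable on $\B_p^\eta$, then $d\ge N_p(2\e)\min\{1/16,\ \eta^2/(4\e^2)\}$.
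\item[(b)] If $M$ is identifiable on $\B_p^r$ for some $r>\e$, then $d\ge N_p(2\e)/16$.
\item[(c)] Fix an integer $A\ge1$. Suppose that $d\le p^A$, $\e\ge p^{-A}$, and $p$ is large enough in terms of $A$. If all best fits of targets in $\B_p^{2\e}$ are locally identifiable, then one of these targets has at least $c_A\e^{-2}$ best fits, where $c_A>0$ depends only on $A$.
\end{enumerate}
\end{corollary}

Part (b) and Theorem \ref{thm:below}(b) give the threshold at $r=\e$. The order $\e^{-2}$ in (c) is also sharp. Note that all best fits in a finite model are locally identifiable.

\begin{proposition}\label{prop:finite}
For $0<\e\le1$ there is a finite model with error at most $\e$ on $\B_p$ for which every target in $\B_p^{2\e}$ has at most $C\e^{-2}$ best fits.
\end{proposition}

Identifiability is costly in one dimension too, where it rules out spatial adaptation.

\begin{corollary}[Bounded variation]\label{cor:bv}
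Let $X$ be uniform on $[0,1]$, and let $K$ consist of the functions whose supremum norm and total variation are at most $1$. A model with error at most $\e$ on $K$ that is identifiable on $K^r$, for some $r>\e$, has at least $\lfloor1/(16\e^2)\rfloor/16$ parameters.
\end{corollary}

By contrast, splines with free knots, and hence ReLU networks, reach error $\e$ on this class with $O(1/\e)$ parameters \cite{DeVore}.

\section{Discussion}

Three desirable properties of a model are in conflict on the Barron class: few parameters, a dimension-free error, and unique best fits out to a radius exceeding that error. Any two can be had. Linear models give up the error rate. Convex neural networks \cite{Bach} give up finite dimension. Ordinary networks give up uniqueness, and Corollary \ref{cor:barron} shows that every model with their size and accuracy must do the same.

A tie has a direct statistical meaning. If $g$ has two best fits, then moving $g$ slightly toward either one makes that one unique. So there are arbitrarily close targets whose unique best fits stay a fixed distance apart. Under Gaussian noise, no estimator of the best fit is uniformly consistent near $g$.

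The closest earlier results concern the instability of best approximation. Kainen, K\r{u}rkov\'a and Vogt \cite{KKV} showed that best approximation by shallow networks is not continuous. Christof \cite{Christof} showed, for finite samples, that a cone of functions which improves on the zero predictor for every nonzero target, but cannot fit all targets, has targets with more than one best fit. These results concern networks or cones. They do not bound the number of ties in terms of the number of parameters, nor the approximation error of identifiable models. Identifiability of network weights, as in \cite{GM}, is a different question from ours.

Barron \cite{Barron} proved the curse of dimensionality for linear subspaces, and we reuse his orthogonal sinusoids. For nonlinear models, the usual lower bounds assume that the parameters are selected continuously \cite{DHM}. That assumption is too weak for our purpose. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} showed that in a Hilbert space, even Lipschitz encoders and decoders attain the rate given by metric entropy. What matters in Theorem \ref{thm:linear} is that the selected function is the best fit.

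Our tools come from convex geometry. The case $m=1$ of Corollary \ref{cor:blind}(c) follows from the Bunt--Motzkin theorem on the convexity of Chebyshev sets, in the form due to Vlasov \cite{Vlasov}. The fixed point argument in Lemma \ref{lem:step} is also Vlasov's. When $H$ is finite-dimensional and $0\in M$, statement \eqref{eq:flat} can be deduced from Federer's theory of sets of positive reach \cite[Theorem 4.8]{Federer}. The tilting step in Theorem \ref{thm:count} resembles Caffarelli's localization argument \cite{Caffarelli}, and the dimension count is the usual one for Carath\'eodory numbers. For losses that are convex in the parameter, flats like \eqref{eq:flat} are used in \cite{FFW} to bound the dimension of surrogate losses. The contributions here are the count of best fits, the lower bounds for identifiable models, and the threshold.

The results have limits. They concern square loss at the population level. Targets with ties form a meagre set \cite{Stechkin}, and we give no lower bound on the distance between tied fits. Theorem \ref{thm:linear} needs uniqueness on a neighborhood of the class, and says nothing when $\eta=0$. Finally, we do not know whether local identifiability can be dropped from Theorem \ref{thm:ties}.

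\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Translate so that $f_0=0$. For $y\in E$ define
\[
\varphi(y)=\max_{f\in M}\Bigl(\ip yf-\tfrac12\norm f^2\Bigr)=\tfrac12\norm y^2-\tfrac12\dist(y,M)^2 .
\]
This function is convex and nonnegative, and the maximizers are the members of $P(y)$. Its zero set $Z$ is the closed convex set of invisible signals in $E$. By hypothesis, $0$ is an extreme point of $Z$.

Let $\Sigma$ be the sphere of radius $r$ in $E$. The compact set $\conv(Z\cap\Sigma)$ does not contain $0$, so there is $\ell\in E$ with $\ip\ell y<0$ for all $y\in Z\cap\Sigma$. On the compact set $\{y\in\Sigma:\ip\ell y\ge0\}$, the function $\varphi$ is then bounded below by a positive constant. Hence the open set
\[
O=\{\xi\in E:\ \varphi(y)>\ip\xi y\text{ for all }y\in\Sigma\}
\]
contains $t\ell$ for small $t>0$, and is nonempty.

Take $\xi\in O$. The function $\varphi-\ip\xi\cdot$ vanishes at $0$ and is positive on $\Sigma$. So its minimum over the closed ball is attained at some $g$ with $\norm g<r$. For $y$ in this ball the maximizers defining $\varphi(y)$ lie in a fixed compact set. Danskin's formula therefore shows that the derivative of $\varphi$ at $g$ in the direction $w$ is $\max_{f\in P(g)}\ip wf$. Thus
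\[
\max_{f\in P(g)}\ip wf\ge\ip w\xi\qquad\text{for all }w\in E,
\]
which means that $\xi\in\conv\Pi_EP(g)$. By Carath\'eodory's theorem, $\xi$ is a convex combination of affinely independent points of $\Pi_EP(g)$.

Let $m$ be the largest number of affinely independent points in $\Pi_EP(g)$, over all $g\in E$ with $\norm g<r$. We have shown that $O$ lies in the image of the map
\[
(\theta_1,\dots,\theta_m,w_1,\dots,w_m)\longmapsto\sum_{j=1}^mw_j\Pi_Ef_{\theta_j},\qquad \theta_j\in\Theta,\quad w_j\ge0,\quad\sum_jw_j=1 .
\]
This map is locally Lipschitz on a subset of an affine space of dimension $md+m-1$. Its image can contain an open subset of $E$ only if $N\le md+m-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:blind}]
(a) Let $S$ be the set of $v$ with $\norm v\le1$ such that both $v$ and $-v$ are invisible at $f_0$. It is closed, convex and symmetric, so $L=\bigcup_{j\ge1}jS$ is a linear subspace. By Theorem \ref{thm:count}, every subspace of dimension $m(d+1)$ meets $L$ in a nonzero vector. Hence $L$ has an algebraic complement $F$ with $\dim F\le m(d+1)-1$.

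Let $B_F$ be the closed unit ball of $F$. The set $S+B_F$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains a ball around $0$, of radius $c$ say. If $v\in L$ and $\norm v<c$, write $v=s+b$ with $s\in S$ and $b\in B_F$. Then $b\in L\cap F=\{0\}$, so $v\in S$. Since $S$ is closed, every $v$ in the closure of $L$ with $\norm v<c$ also lies in $S$. Thus $L$ is closed, and we take $V=L^\perp$.

(b) Let $M$ be star-shaped, and let $v$ and $-v$ be invisible at $0$. For $f\in M$ and $0<t\le1$ we have $|\ip v{tf}|\le t^2\norm f^2/2$. Letting $t\to0$ gives
\begin{equation}\label{eq:star}
v\perp M.
\end{equation}
By (a), this applies to every small $v\in V^\perp$. Hence $M\subset V$.

(c) Translate so that $0\in M$, and let $E\subset\spn M$ have finite dimension $N\ge1$. The set $Z$ in the proof of Theorem \ref{thm:count} contains no line, because the direction of such a line would be orthogonal to $M$. So $Z$ has an extreme point $y_0$. Repeat that proof with $\Sigma$ centered at $y_0$, and with $\ip\ell{y-y_0}$ and $\ip\xi{y-y_0}$ in place of $\ip\ell y$ and $\ip\xi y$. This gives $N\le m(d+1)-1$.

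(d) Otherwise the closed span of $M$ contains a subspace $E\perp W$ of dimension $d+1$. By \eqref{eq:star}, $E$ satisfies the hypothesis of Theorem \ref{thm:count} at $0$. So some target of norm less than $r$ has two best fits with different projections onto $E$. Their difference lies in $W$, a contradiction.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Fix $f\in P(g)$. By local identifiability there are a compact neighborhood $M_f$ of $f$ in $M$, and a closed ball $D$ around $g$, such that each $z\in D$ has a unique nearest point $Q(z)$ in $M_f$. The map $Q$ is continuous, since $M_f$ is compact. For $h\in M_f$, let $Z_h$ be the convex set of all targets that have $h$ as a nearest point in $M_f$. Note that $h\in Z_h$.

For small $\delta>0$, the continuous map $z\mapsto g+\delta(g-Q(z))$ sends $D$ into a compact subset of $D$. By Schauder's theorem it has a fixed point $z$. Then
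\[
g=\frac{z+\delta Q(z)}{1+\delta}\in Z_{Q(z)},
\]
and so $Q(z)=Q(g)=f$. This proves that $g+\delta(g-f)\in Z_f$. By hypothesis we also have $f+sv\in Z_f$. Averaging these two points with weights $1/(1+\delta)$ and $\delta/(1+\delta)$ gives
\[
g+\frac{\delta s}{1+\delta}\,v\in Z_f .
\]
Since $g\in Z_f$, it follows that $f$ is nearest to $g+tv$ within $M_f$ for all small $t>0$.

For small $t$, all best fits of $g+tv$ lie in the union of the finitely many sets $M_f$. Moreover, $\norm{g+tv-f}$ is the same for all $f\in P(g)$, because $v$ is orthogonal to their differences. Hence every $f\in P(g)$ is a best fit of $g+tv$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Since $0\in K$, we have $\norm{f_0}\le\e$, and $f_0=0$ if $0\in M$. So $f_0$ lies in the open set $K^\eta$ in both of the cases called automatic.

Let $V$ be given by Corollary \ref{cor:blind}(a) at $f_0$ with $m=1$, so that $\dim V\le d$. Take $g\in K^\eta\cap V^\perp$. As $K$ is balanced, the segment from $0$ to $g$ lies in $K^\eta$. Let $t^*$ be the largest $t\in[0,1]$ with $f_0\in P(tg)$. Then $P(t^*g)=\{f_0\}$, and this best fit is locally identifiable. Small multiples of $g$ are invisible at $f_0$. If $t^*<1$, Lemma \ref{lem:step} with target $t^*g$ and direction $g$ contradicts the choice of $t^*$. This proves \eqref{eq:flat}.

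(a) We may assume that $\e\le\eta$, since otherwise the claim is trivial. For $v\perp V$ with $\norm v<\eta$ and $f\in M$, \eqref{eq:flat} gives $\norm{v-f}\ge\norm{v-f_0}$. Hence $2\ip v{f-f_0}\le\norm f^2$. Taking the supremum over $v$,
\[
\dist(f-f_0,V)\le\frac{\norm f^2}{2\eta}.
\]
Put $R=\sqrt{\e\eta}$, so that $\e\le R\le1$. For $g\in K$, choose $f_\pm\in M$ within $\e$ of $\pm Rg$. Then $\norm{f_\pm}\le2R$, and $2Rg$ is within $2\e$ of $(f_+-f_0)-(f_--f_0)$. Therefore
\[
2R\dist(g,V)\le2\e+2\cdot\frac{4R^2}{2\eta}=6\e,
\]
which is the claim.

(b) Put $\rho=\sqrt{d/N}$, and let $g_1,\dots,g_N$ be the orthogonal functions. Since $\sum_i\norm{\Pi_Vg_i}^2\le a^2d$, some $i$ has $\norm{\Pi_Vg_i}\le a\rho$. If $a\rho\ge\eta$, we are done. Otherwise $v=g_i-\Pi_Vg_i$ and $-v$ both lie in $K^\eta\cap V^\perp$, so both have best fit $f_0$. Both are within $a\rho$ of $K$. Thus
\[
a-a\rho\le\norm v\le\max_\pm\norm{\pm v-f_0}=\max_\pm\dist(\pm v,M)\le\e+a\rho,
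\]
and $\rho\ge(a-\e)/(2a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ties}]
Suppose that both inequalities fail. Put $n=m^2(d+1)$ and $\rho=\sqrt{2n/N}$. Then $n<N\e^2/(8a^2)$, so $a\rho<\e/2$. Since $m\ge1$, we also have $\e\le a/2$, and hence $m\le n<N/2$. Write the orthogonal functions as $au_1,\dots,au_N$, with the $u_i$ orthonormal.

If a target is within $a\rho$ of $K$, its best fits are within $\e+2a\rho<2\e$ of $K$. So at each such best fit $f$, Corollary \ref{cor:blind}(a) gives a subspace $V_f$ of dimension at most $m(d+1)-1$.

We build a path in stages, starting from $y_0=0$. Suppose that $y_j$ is within $a\rho$ of $K$, and put $S_j=P(y_j)$. Let $V_j$ be the span of $S_j$ and of the spaces $V_f$ for $f\in S_j$. Then $\dim V_j\le n$. As long as $j<m$, at least $N/2$ indices are unused, so one of them, $i_j$, satisfies $\norm{\Pi_{V_j}u_{i_j}}\le\rho$. Put $v_j=u_{i_j}-\Pi_{V_j}u_{i_j}$. Let $t_j$ be the largest number with
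\[
0\le t_j\le a-\sum_{l<j}t_l\qquad\text{and}\qquad S_j\subset P(y_j+t_jv_j),
\]
and set $y_{j+1}=y_j+t_jv_j$. The point $\sum_{l\le j}t_lu_{i_l}$ lies in $K$ by convexity, and $y_{j+1}$ is within $a\rho$ of it. We stop when $\sum_lt_l=a$.

If we do not stop after stage $j$, then $S_{j+1}$ is strictly larger than $S_j$. Indeed, if they were equal, Lemma \ref{lem:step} at $y_{j+1}$ in the direction $v_j$ would allow a larger $t_j$. Since $|S_0|\ge1$ and all $|S_j|\le m$, we stop after at most $m$ stages.

Let $y$ be the final point and $x=\sum_jt_ju_{i_j}\in K$. By the Cauchy--Schwarz inequality, $\norm x\ge a/\sqrt m$. Any $f_0\in S_0$ belongs to every $S_j$. So $f_0$ is a best fit of $y$, and it is orthogonal to every $v_j$ and hence to $y$. Therefore
\[
\frac a{\sqrt m}\le\norm y+a\rho\le\norm{y-f_0}+a\rho=\dist(y,M)+a\rho\le\e+2a\rho<2\e .
\]
This contradicts $m\le a^2/(4\e^2)$.
\end{proof}

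\subsection{Proof of the converse theorem}

Both parts use the same observation. Let $\mathcal C$ be closed and convex, and let $M\subset\mathcal C$ contain the projection onto $\mathcal C$ of every $y\in K^r$. Then this projection is the unique best fit of $y$ in $M$, and $\err(K,M)=\err(K,\mathcal C)$.

\begin{proof}[Proof of Theorem \ref{thm:below}(b)]
Let $I=\{k:1+|k|_1\le1/\mu\}$, and let $u=e_k$ for some $k\notin I$. For $z\in\spn\{e_k:k\in I\}$, write $z_k$ for its coefficients and $\norm z_1=\sum_k|z_k|$. Put
\[
h(z)=r+2\mu+\mu\norm z_1,\qquad\mathcal C=\{z+hu:\ h\ge h(z)\}.
\]
Each $x\in\B_p$ is within $\mu$ of its truncation $x_I$ to $I$, and $\norm{x_I}_1\le1$. Thus $\dist(x,\mathcal C)\le\mu+h(x_I)\le\e$. Also $\ip xu\le\mu$.

Let $y$ be within $r$ of $x\in\B_p$. Then $\ip yu\le r+\mu$, so the projection of $y$ onto $\mathcal C$ has the form $z+h(z)u$, with $h(z)-\ip yu\ge\mu$. If $z_k\ne0$, differentiating the squared distance in $z_k$ gives
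\[
y_k-z_k=\mu\,(h(z)-\ip yu)\sgn z_k,
\]
so $|y_k|>\mu^2$. This requires $|x_k|>\mu^2/2$ or $|y_k-x_k|>\mu^2/2$. Hence $z$ has at most $s=\lfloor2/\mu^2+4r^2/\mu^4\rfloor$ nonzero coefficients.

Let $M$ be the set of points $z+h(z)u$ for which $z$ has at most $s$ nonzero coefficients. It is a closed subset of a finite-dimensional space. It is parametrized by the $s$ coefficients and one integer that labels the support, and $s+1\le C\e^2/\mu^4$.
\end{proof}

For part (a) we use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite{PT}. It states that for a seminorm $q$ on a Euclidean space with standard Gaussian vector $G$, the Euclidean ball of radius $R$ can be covered by $\exp(CR^2(\E q(G))^2/\delta^2)$ balls of $q$-radius $\delta$. The use of exponential shifts to limit near ties is taken from Miller, Peng and Xu \cite{MPX}.

\begin{proof}[Proof of Theorem \ref{thm:below}(a)]
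Let $x_1,\dots,x_J$ be the centers, and let $u$ be a unit vector orthogonal to all of them. Then $\ip xu\le\mu$ for $x\in K$. Given heights $h_j\in[r+2\mu,r+3\mu]$, put
\[
\mathcal C=\conv\{x_j+h_ju:j\le J\}+[0,\infty)u .
\]
Then $\err(K,\mathcal C)\le\mu+r+3\mu=\e$.

Let $y\in K^r$ have projection $y'$ onto $\mathcal C$. We have $\norm{y-y'}\le2\e$ and $\ip{y-y'}u\le-\mu$. So $y-y'$ is a positive multiple of $w-u$, for some $w\perp u$ with $\norm w\le R:=2\e/\mu$. The point $y'$ maximizes $\ip{w-u}\cdot$ over $\mathcal C$. It is therefore a convex combination of those $x_j+h_ju$ for which $j$ maximizes $\ip w{x_j}-h_j$.

Suppose that there are at most $k$ maximizing indices whenever $\norm w\le R$. Then we may take $M$ to be the union of the convex hulls of all sets of at most $k$ of the points $x_j+h_ju$. This is a $k$-parameter model, with $k-1$ barycentric coordinates and one label. It remains to choose the heights.

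Let $\xi_j$ be independent standard exponential variables, $\beta=(n+2)/\mu$, and $h_j=r+3\mu-\xi_j/\beta$. All heights lie in the required interval, except with probability at most $Je^{-n-2}\le e^{-2}$. The indices in question are those that maximize $\beta\ip w{x_j}+\xi_j$.

Fix $w$. We claim that $k+1$ of the numbers $\beta\ip w{x_j}+\xi_j$ lie within $1/2$ of their maximum with probability at most $2^{-k}$. This is trivial if $J\le k$. Otherwise, condition on the set of the $k$ top indices and on all the other values, and let $\tau$ be the largest of those other values. By the memoryless property, the top $k$ values exceed $\tau$ by independent amounts, each stochastically at least a standard exponential. All these amounts are at most $1/2$ with probability at most $(1-e^{-1/2})^k\le2^{-k}$. This proves the claim.

On the span of the $x_j$, the seminorm $q(w)=\max_j|\ip w{x_j}|$ has $\E q(G)\le\sqrt{2\log(2J)}\le2\sqrt n$. So the ball of radius $R$ has a net of $q$-radius $1/(4\beta)$ with at most $\exp(C\beta^2R^2n)$ points. If some $w$ has $k+1$ maximizing indices, then at a nearby net point there are $k+1$ values within $1/2$ of the maximum. By a union bound, the heights fail with probability at most
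\[
e^{-2}+2^{-k}\exp(C\beta^2R^2n).
\]
This is less than $1$ for some integer $k\le C'n^3\e^2/\mu^4$, with $C'$ absolute.
\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Corollary \ref{cor:barron}]
The class $\B_p$ is balanced and convex, and it contains $N_p(a)$ orthogonal functions $ae_k$ of norm $a$. Parts (a) and (b) follow from Theorem \ref{thm:linear}(b) with $a=2\e$.

For (c), take $L=7A+1$ and $a=1/(L+1)$. Then $N_p(a)\ge p^L/L!$, so $2N_p(a)(\e/a)^6\ge2p^{A+1}/L!$. This exceeds $d+1$ for large $p$. Theorem \ref{thm:ties} now gives the claim with $c_A=a^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let $I=\{k:1+|k|_1\le2/\e\}$ and $\lambda=\e^2/4$, and let $u=e_k$ for some $k\notin I$. Let $\Gamma$ be the set of $z\in\spn\{e_k:k\in I\}$ with coefficients in $\lambda\Z\cap[-1,1]$. Truncating $x\in\B_p$ to $I$ and rounding toward zero gives a squared error of at most $\e^2/4+\lambda=\e^2/2$. So $M=\{z+h_zu:z\in\Gamma\}$ has error at most $\e$ if the heights $h_z$ are small enough.

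Let $y\in\B_p^{2\e}$. If $z_k\ne0$ and $|y_k|\le\lambda/4$, setting $z_k$ to zero reduces $\norm{y-z}^2$ by at least $\lambda^2/2$. For small heights, uniformly in $y$, all best fits of $y$ therefore have $z$ supported in $\{k\in I:|y_k|>\lambda/4\}$. This set has at most $s=8/\lambda+256\e^2/\lambda^2\le C\e^{-2}$ elements.

Suppose that $y$ has more than $s+2$ best fits, and let the corresponding points $z$ have an affine hull of dimension $s'\le s$. Choose $s'+3$ of them, including an affine basis. Since the best fits are equidistant from $y$, the square matrix with rows $(1,z,h_z,\norm z^2+h_z^2)$ is singular. Here $z$ is written in coordinates on the affine hull. The determinant is a polynomial in the heights. Its cubic part is the determinant with rows $(1,z,h_z,h_z^2)$, which is nonzero when the heights are $0$ on the affine basis and $1,2$ on the other two points. There are finitely many such nonzero polynomials, so we can choose small heights at which none vanishes.
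\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bv}]
Let $N=\lfloor1/(16\e^2)\rfloor$, which we may assume is positive. Split $[0,1]$ into $N$ equal intervals. Their indicators, multiplied by $2\e\sqrt N\le1/2$, are orthogonal members of $K$ of norm $2\e$. Apply Theorem \ref{thm:linear}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:intro}]
We have $N_p(2\e)\ge2^p$, since every $k\in\{0,1\}^p$ is counted. Part 2 follows from Corollary \ref{cor:barron}(a), because $\min\{2^{p-4},\,2^{p/2}(p+1)^2\}\ge2^{p/2}$ for $p\ge8$. Part 3 follows from Theorem \ref{thm:below}(b) and Corollary \ref{cor:barron}(b).

For part 1 we use Barron's theorem \cite{Barron}. If $g(x)=\int e^{i\omega\cdot x}\,dF(\omega)$ on $[0,1]^p$ and $\int|\omega|_1\,d|F|(\omega)\le\kappa$, then a network with $n$ sigmoid neurons and an intercept approximates $g$ within $2\kappa/\sqrt n$ in $L^2$. On $\B_p$ we may take $\kappa=2\sqrt2\pi$. So $O(p^2)$ neurons, and hence $d=O(p^3)$ parameters, give error $\e/2$. The class $\B_p$ is compact, so finitely many such networks give error $\e$. We may therefore restrict the weights to a box $[-T,T]^d$, and the resulting model $M$ is star-shaped.

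Suppose that every target in some ball around $0$ has at most $m$ best fits. By Corollary \ref{cor:blind}(b), $M$ lies in a subspace $V$ with $\dim V<m(d+1)$. For $k\in\{0,1\}^p$, the function $2\e e_k\in\B_p$ is within $\e$ of $V$, so $\norm{\Pi_Ve_k}^2\ge3/4$. Summing over $k$ gives $\dim V\ge\frac34\,2^p$. Hence $m>2^{p-1}/(d+1)$.
\end{proof}

\begin{thebibliography}{CDPW22}

\bibitem[Bac17]{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem[Bar93]{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39:930--945, 1993.

\bibitem[Caf90]{Caffarelli} L.~A. Caffarelli. A localization property of viscosity solutions to the Monge--Amp\`ere equation and their strict convexity. \emph{Ann. of Math.} 131:129--134, 1990.

\bibitem[CS25]{CS} S.~Chatterjee and T.~Sudijono. Non-identifiability distinguishes neural networks among parametric models. arXiv:2504.18017, 2025.

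\bibitem[Chr21]{Christof} C.~Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. \emph{J. Mach. Learn. Res.} 22, 2021. arXiv:2011.03293.

\bibitem[CDPW22]{CDPW} A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022. arXiv:2009.09907.

\bibitem[DRZ12]{DRZ} D.~Dai, P.~Rigollet and T.~Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40:1878--1905, 2012.

\bibitem[DeV98]{DeVore} R.~DeVore. Nonlinear approximation. \emph{Acta Numerica} 7:51--150, 1998.

\bibitem[DHM89]{DHM} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63:469--478, 1989.

\bibitem[Fed59]{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93:418--491, 1959.

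\bibitem[FFW21]{FFW} J.~Finocchiaro, R.~Frongillo and B.~Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

\bibitem[GM26]{GM} M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

\bibitem[KKV99]{KKV} P.~C. Kainen, V.~K\r{u}rkov\'a and A.~Vogt. Approximation by neural networks is not continuous. \emph{Neurocomputing} 29:47--56, 1999.

\bibitem[MPX13]{MPX} G.~L. Miller, R.~Peng and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{Proc. SPAA}, 2013.

\bibitem[PT86]{PT} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97:637--642, 1986.

\bibitem[Ste63]{Stechkin} S.~B. Stechkin. Approximation properties of sets in normed linear spaces. \emph{Rev. Math. Pures Appl.} 8:5--18, 1963.

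\bibitem[Tib96]{Tib} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58:267--288, 1996.

\bibitem[Vla61]{Vlasov} L.~P. Vlasov. Chebyshev sets in Banach spaces. \emph{Soviet Math. Dokl.} 2, 1961.

\bibitem[Whi81]{White} H.~White. Consequences and detection of misspecified nonlinear regression models. \emph{J. Amer. Statist. Assoc.} 76:419--433, 1981.

\end{thebibliography}

\end{document}
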